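# When Class Weights Help CART: Minority Sample Complexity and Spurious Peak Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Class weights transform the regression function monotonically, so they are often regarded as a mere shift of the decision threshold. We prove that they can change the sample complexity of CART exponentially. For a fixed signal accompanied by $d$ noise features, we determine the order of the number of minority observations that a Gini tree needs, at every depth $k$ and for every weight between none and full balance. Below this number, every pruning of the tree ranks at chance level. Above it, a standard stopping rule approaches the optimal ROC curve. Balanced weights need about $\log d$ minority observations, whereas an unweighted tree under severe imbalance needs about $\sqrt d+d/k$. We then locate the unweighted transition with its exact constant and compute the depth at which the signal is first used. Finally, we show that entropy splitting avoids this polynomial cost without any weights.

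## 1 INTRODUCTION

CART (Breiman et al., 1984) underlies many of the methods used on tabular data. When one class is rare, its observations are commonly given larger weights. It is not clear why this should improve a ranking, because the weighted and unweighted regression functions order the inputs in the same way.

Sakho, Malherbe and Scornet (2026) ask in which settings weighting is effective. For an infinite sample and a monotone univariate regression function, they prove that weighted and unweighted trees have operating points on one precision-recall (PR) curve. They also observe numerically that weighting can help shallow trees in the presence of local peaks, and that its benefit fades for deep models.

We answer their question for trees grown on a finite sample with noise features. In this setting the sample creates peaks of its own: a positive observation that is extreme in one noise feature looks like a narrow region of high risk. An unweighted Gini tree may spend all its depth, or all its positives, on these peaks.

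The paper has three contributions.

- We give matching upper and lower bounds on the minority sample complexity of Gini CART, jointly in the weight, the depth and the dimension (Theorem 5.1).
- For unweighted trees under severe imbalance, we prove a discontinuous phase transition at an explicit constant. We also compute the number of levels lost before the first informative split (Theorem 6.1).
- We show that the polynomial cost comes from the Gini criterion, since unweighted entropy trees avoid it (Proposition 7.1).

## 2 RELATED WORK

Elkan (2001) and Mayala et al. (2024) use the monotone relation between weighted and unweighted regression functions. Drummond and Holte (2000) and Zimmermann (2019) study how weights affect splitting criteria. Owen (2007) analyzes logistic regression as the majority class grows without bound. These works give no sample complexity for greedy trees.

Scornet et al. (2015), Chi et al. (2022) and Klusowski and Tian (2024) prove consistency of CART-based methods, the last two in high dimension. Their guarantees concern absolute prediction error. When the prevalence tends to zero, a constant predictor is already consistent in that sense, so ranking requires a separate analysis. Tan et al. (2024) prove that greedy trees fail when relevant features have no marginal effect. Our lower bound holds even when the marginal effects are strong.

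The preference of CART for end cuts is classical (Breiman et al., 1984; Ishwaran, 2015). Two recent papers are closest to our mechanism. Phelps et al. (2025) show that trees favor features on which a lone positive is extreme, and deduce a bias in prevalence estimates when there is no signal. Nakayama (2027) fixes the class sizes $m,n$ and lets $d\to\infty$, so that a noise feature separates the whole sample at the root. This event requires $d$ of order $\binom{m+n}{m}$. We show that failure already occurs at $d$ of order $m^2$, and that this order is sharp.

Under severe imbalance, the Gini gain resembles the squared higher criticism statistic, and the entropy gain resembles the Berk–Jones statistic. The different behavior of these statistics at extreme order statistics is well known in testing (Moscovich et al., 2016). Our task is to follow this effect through a long sequence of adaptive splits.

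## 3 WEIGHTING STRATEGIES

### 3.1 Framework and Strategies

We observe $m$ positives from $P_1$ and $n\ge m$ negatives from $P_0$, all independent. The prevalence is $p=m/(m+n)$. Class weighting gives the positives a total weight $\pi\in[p,1/2]$, which is the $p^\star$ of Sakho et al. (2026). The unweighted strategy is $\pi=p$ and the balanced strategy is $\pi=1/2$.

**Assumption 3.1.** The input is $X=(Z,U)\in\mathbb R^s\times[0,1]^d$ with $d\ge2$, and $P_y=Q_y\otimes\mathcal U([0,1]^d)$. The signal laws $Q_0,Q_1$ are fixed. The likelihood ratio $L=dQ_1/dQ_0$ exists, and $\Lambda=(\int L^3dQ_0)^{1/3}<\infty$.

This assumption is in force throughout. The signal features may be dependent or discrete. Hölder's inequality gives
$$P_1(D)\le\Lambda P_0(D)^{2/3}\quad\text{for every set }D. \tag{1}$$

Limits are taken along sequences of $(m,n,d,k,\pi)$, and "whp" means with probability tending to one. ROC curves are evaluated under $(P_0,P_1)$, with randomization at ties. We write $\mathrm{ROC}^*$ for the optimal curve, which is that of $L$.

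### 3.2 Detectable Signals

Positive results for greedy trees require a condition that excludes parity-like signals (Tan et al., 2024). All half-spaces below are axis-parallel, and a *signal box* is a product of intervals in $\mathbb R^s$.

Put $Q=(Q_0+Q_1)/2$ and $h=L/(1+L)$. For a signal box $B$, let $h_B$ be the $Q$-mean of $h$ on $B$. For such a box, and for a finite partition $\mathcal P$ into signal boxes, define
$$\kappa(B)=\sup_{H\text{ half-space}}\Big|\int_{B\cap H}(h-h_B)\,dQ\Big|,\qquad V(\mathcal P)=\sum_{B\in\mathcal P}\int_B(h-h_B)^2dQ .$$

**Assumption 3.2.** For every $\varepsilon>0$ there is $\gamma>0$ such that $V(\mathcal P)\ge\varepsilon$ implies $\sum_{B\in\mathcal P}\kappa(B)\ge\gamma$.

**Lemma 3.3.** Assumption 3.2 holds if $h(z)=g(\sum_i f_i(z_i))$, where $g$ is nondecreasing and Lipschitz and each $f_i$ is $Q$-integrable.

Appendix A gives the proof, which adapts a covariance argument of Klusowski and Tian (2024). The lemma covers every univariate signal, including those with peaks. It also covers additive logistic models with dependent features, such as two Gaussian classes with a common covariance.

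## 4 SPLITTING PROCEDURE

Let $a(A)$ and $b(A)$ be the fractions of the positive and negative observations that lie in $A$. Define
$$\nu=\pi a+(1-\pi)b,\qquad \Phi=a^2/\nu .$$
The weighted Gini impurity of a node, multiplied by its weight $\nu$, equals $2\pi a-2\pi^2\Phi$. A cut into children 1 and 2 therefore decreases it by $2\pi^2\Delta$, where
$$\Delta=\Phi_1+\Phi_2-\Phi=\frac{\nu_1\nu_2}{\nu}\Big(\frac{a_1}{\nu_1}-\frac{a_2}{\nu_2}\Big)^2=\frac{(1-\pi)^2(a_1b-ab_1)^2}{\nu\,\nu_1\nu_2}. \tag{2}$$
We call $\Delta$ the *gain*. The function $\Phi$ increases with $a$ and decreases with $b$. Moreover,
$$\Phi\le\min\Big\{\frac a\pi,\frac{2a^2}{b}\Big\},\qquad \Delta\ge\frac{(a_1b-ab_1)^2}{(a+b)^3}. \tag{3}$$

**Definition 4.1.** The *full tree* splits each node that contains both classes by a cut of maximal gain. Ties are broken arbitrarily, and each split value lies strictly between two consecutive observed values in the node. The tree $T_{k,\tau}$ stops at depth $k\in\{1,2,\dots,\infty\}$, and also at nodes whose best gain is below $\tau$. Each leaf is scored by its weighted positive frequency $\pi a/\nu$.

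Thus $T_{k,\tau}$ is ordinary CART with a maximum depth and a minimum impurity decrease. The *trunk* is the path from the root that always enters a child with at least half of the node's negatives.

## 5 SAMPLE COMPLEXITY

Define
$$N=\min\Big\{\sqrt d+\frac dk,\ \ \frac1\pi\Big(1+\frac{\log d}{\log(1/\pi)}\Big)\Big\}.$$

**Theorem 5.1.**

(i) *Failure.* Suppose that $m/N\to0$, $p\to0$ and $\log d\,\log n=o(n)$. Then
$$\sup_T\ \sup_{\alpha\in[0,1]}|\mathrm{ROC}_T(\alpha)-\alpha|\to0\quad\text{in probability},$$
where $T$ ranges over all prunings of the full tree that have depth at most $k$, with arbitrary leaf scores.

(ii) *Success.* Suppose that $m/N\to\infty$, $k\to\infty$ and Assumption 3.2 holds. For every $\varepsilon>0$ and every sufficiently small fixed $\tau>0$, whp
$$\sup_{\alpha\in[0,1]}|\mathrm{ROC}_{T_{k,\tau}}(\alpha)-\mathrm{ROC}^*(\alpha)|\le\varepsilon .$$
How small $\tau$ must be depends only on $\varepsilon,Q_0,Q_1$.

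The two parts are proved in Appendices D and C, respectively. For balanced weights, $N\asymp\log d$. As $d\to\infty$, this order is attained only if $\pi$ stays bounded away from zero.

Under severe imbalance, meaning $m^2=o(n)$, the theorem gives three phases. Here "succeeds" means the conclusion of (ii), with $k\to\infty$.

| Minority size | Unweighted tree | Balanced tree |
|---|---|---|
| $\log d\ll m\ll\sqrt d$ | chance level at every depth | succeeds |
| $\sqrt d\ll m\ll d$ | chance level if $k\ll d/m$; succeeds if $k\gg d/m$ | succeeds |
| $m\gg d$ | succeeds | succeeds |

In the first phase, no threshold, recalibration or pruning can replace the weights, and additional negatives do not help. In the second phase, weights replace about $d/m$ levels of depth.

The same dichotomy holds for PR curves. Let $\alpha(r)$ be the smallest false positive rate at recall $r$, and set
$$\mathrm{PRAUC}=\int_0^1\frac{pr}{pr+(1-p)\alpha(r)}\,dr .$$

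**Corollary 5.2.** Let $p\to0$. In case (i), $\mathrm{PRAUC}/p\to1$ in probability. In case (ii), if $\tau\to0$ slowly enough, $\mathrm{PRAUC}/p$ tends in probability to the optimal value $\int_0^1r/\alpha^*(r)\,dr$.

The proof is at the end of Appendix D.

## 6 SPURIOUS PEAK DYNAMICS

A noise cut that isolates one positive in a boundary slab of width $u$ has gain close to $1/(\pi m+m^2u)$. Balanced weights cap this gain at about $2/m$. When $\pi m\to0$, the cut competes with the signal as soon as $u\lesssim m^{-2}$, and about $\min\{m,d/m\}$ positives offer such a cut. Removing them weakens the signal, which makes further noise cuts competitive. The next theorem determines where this cascade stops.

For a half-space $H$ with $0<P_0(H)<1$, define
$$\chi(H)=\frac{(P_1(H)-P_0(H))^2}{P_0(H)(1-P_0(H))},\qquad G=\sup_H\chi(H)\le\Lambda^2 .$$

**Theorem 6.1.** Suppose that $G>0$, $m^2\log m=o(n)$ and $\pi m\to0$ (the last condition is then automatic without weights). Let $d/m\to\infty$ and $d/m^2\to c\in[0,\infty)$.

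(i) If $c>G/(4e)$, the conclusion of Theorem 5.1(i) holds with $k=\infty$.

(ii) If $c<G/(4e)$, let $x_c$ be the smallest positive solution of $Gxe^{-4cx}=1$. Whp the trunk contains a cut on a signal feature. The depth $t^*$ and the half-space $H^*$ of the first such cut satisfy, in probability,
$$\frac{t^*}{m\,(1-\exp(-2dx_c/m^2))}\to1,\qquad \chi(H^*)\to G .$$

Appendix E contains the proof. The critical minority size is $\sqrt{4ed/G}$, and the transition is discontinuous. Just above this size, the tree discards a fraction $1-e^{-1/2}\approx39\%$ of its positives and then makes an asymptotically optimal cut. Just below it, no pruning beats chance. When $c=0$, the delay is $t^*\sim2d/(Gm)$.

**Linear illustration.** Take $Q_0$ uniform on $[0,1]$ and $L(z)=(4z+1)/3$. This is the rare-event form of the linear example of Sakho et al. (2026). Then $\chi([0,z])=4z(1-z)/9$, so $G=1/9$. The critical size is $6\sqrt{ed}\approx9.9\sqrt d$. For $\sqrt d\ll m\ll d$, the first informative cut on the trunk occurs at depth about $18d/m$.

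## 7 ENTROPY COUNTERPART

Replace the Gini index by entropy, and define the gain as the weighted entropy decrease divided by $\pi$.

**Proposition 7.1.** Suppose that Assumption 3.2 holds, $m/\log(dn)\to\infty$ and $k\to\infty$. Then the conclusion of Theorem 5.1(ii) holds for entropy trees, for every choice of $\pi\in[p,1/2]$.

The proof is in Appendix F. When $\log(dn)\ll m\ll\min\{\sqrt d,\sqrt n\}$, the unweighted Gini tree fails, and either balancing the weights or switching to entropy repairs it.

## 8 CONCLUSION

Class weights limit the gain that the Gini criterion assigns to a few isolated positives. For sparse signals, we have determined when this matters, and the saving can be from $\sqrt d+d/k$ minority observations to $\log d$.

The results concern single trees with exhaustive split search, no minimum leaf size and independent continuous noise. Correlated noise, binned features and averages over many randomized trees remain open.

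# Supplementary Materials

Constants $C$ depend only on the signal laws and on fixed tolerances. Random $o(1)$ terms tend to zero in probability, uniformly over the nodes and cuts under discussion. We identify a subset of $\mathbb R^s$ with its product with $[0,1]^d$.

## A Technical Lemmas

We use three standard facts. For a binomial variable $M$ with mean $\lambda$,
$$\mathbb P(M\ge j)\le(e\lambda/j)^j,\qquad \mathbb P(M\le\lambda/2)\le e^{-\lambda/8}.$$
Next, suppose that a class of sets is a union of $\mathcal N$ classes of VC dimension at most $v$. The empirical measure of $n'$ independent observations then satisfies
$$\mathbb E\sup_D|\hat P(D)-P(D)|\le C\sqrt{(v+\log\mathcal N)/n'}. \tag{4}$$
This follows from the VC chaining bound, the bounded differences inequality and a union bound (Devroye and Lugosi, 2001, Chapters 2–4).

**Proof of Lemma 3.3.** Rescale so that $g$ is 1-Lipschitz, and let $f=\sum_if_i$. For any $z,z'$,
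$$(h(z)-h(z'))^2\le(h(z)-h(z'))(f(z)-f(z')).$$
Integrating over pairs in each box gives $V(\mathcal P)\le\sum_B\int_B(h-h_B)f\,dQ$. Approximate $f$ within $\varepsilon/2$ in $L^1(Q)$ by a finite sum $c_0+\sum_lc_l\mathbf 1_{H_l}$, where the $H_l$ are half-spaces. Since $|h-h_B|\le1$, we obtain $V(\mathcal P)\le\varepsilon/2+(\sum_l|c_l|)\sum_B\kappa(B)$. ∎

**Lemma A.1.** For any score $\hat h$ with values in $[0,1]$ and any $M>0$,
$$0\le\mathrm{ROC}^*-\mathrm{ROC}_{\hat h}\le\Lambda^3/M^2+(1+M)^2\,\mathbb E_0|\hat h-h| .$$

*Proof.* Let $\hat L=\hat h/(1-\hat h)$. Let $\varphi$ and $\hat\varphi$ be the threshold tests of level $\alpha$ based on $L$ and $\hat L$, and let $\lambda$ be the threshold of $\hat\varphi$. Pointwise, $(\varphi-\hat\varphi)(\hat L\wedge M-\lambda\wedge M)\le0$. Since $\mathbb E_0(\varphi-\hat\varphi)=0$, it follows that $\mathbb E_1(\varphi-\hat\varphi)\le\mathbb E_0|L-\hat L\wedge M|$. Finally, $\mathbb E_0(L-M)_+\le\Lambda^3/M^2$, and the map $y\mapsto (y/(1-y))\wedge M$ is $(1+M)^2$-Lipschitz. ∎

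**Lemma A.2.** Let $K\ge16$, and consider a node with $a>0$ and $b\ge1/2$. Label the children of the chosen cut so that $b_1\le b_2$.

(a) If some cut has a child with value $\Phi_0\ge Ka$, then $b_1\le4a_1/K$ and $a_1\ge\pi\Phi_0/2$.

(b) If some cut has a child that contains all the node's positives and has $b_0\le\pi a/K$, then $b_1\le2a_1/K$ and $a_2\le a/K$.

*Proof.* (a) Since $b_2\ge1/4$, (3) gives $\Phi_2\le8a\le\Phi_0/2$. The chosen cut maximizes $\Phi_1+\Phi_2$, so $\Phi_1\ge\Phi_0/2$. Both conclusions now follow from (3).

(b) Put $I=ab/\nu=(a-\pi\Phi)/(1-\pi)$, and note that $I\ge\min\{a,b\}$. The chosen cut minimizes $I_1+I_2$, so $I_1+I_2\le b_0/\pi\le a/K$. Since $b_2\ge1/4$, this forces $a_2\le a/K$. Hence $a_1\ge a/2>a/K$, which forces $b_1\le a/K$. ∎

## B Structure of the Tree

In this appendix $m\to\infty$, and one of two regimes holds:

- **(R1)** $\pi m/(1+\log d/\log(1/\pi))\to\infty$.
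- **(R2)** $d=O(m^2)$ and $\pi m=O(1)$.

Both imply $\log d=o(m)$. Let $\mathcal C$ consist of all intersections of a signal box with one half-space. By (4),
$$\sup_{D\in\mathcal C}\big(|a(D)-P_1(D)|+|b(D)-P_0(D)|\big)=o(1). \tag{5}$$

### B.1 Wide Cuts and Trims

Fix $\tau>0$. Choose $\eta\in(0,1/4]$ such that
$$8\Lambda^2\big(4\Lambda(2\eta)^{2/3}\big)^{1/3}<\tau. \tag{6}$$
A constant $0<\delta\le\min\{1/e,\tau\eta/2\}$ will be fixed in Lemma B.2.

A cut is *wide* if both children have $b\ge2\eta$. It is a *trim* if one child has $\Phi\ge\tau$ and $a\le\delta/2$. We say that the trim *removes* this child.

A node of the full tree is *regular* if its path from the root consists of trims and of wide cuts on signal features, and enters no removed child. Its *skeleton* $S$ is the signal box defined by the wide cuts alone.

By (3), a removed child has $b\le2a^2/\tau\le a\delta/\tau$. The trims on a path therefore remove $b$-mass at most $\eta/2$. Hence every regular node has $b\ge\eta$, and its path contains at most $1/(2\eta)$ wide cuts.

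The noise cube has $2d$ faces. Let $\rho_f$ be the distance to face $f$, so that $\rho_f$ is $U_i$ or $1-U_i$. Put $u_*=m^{-7/4}$. The *rim* $\mathcal R$ is the union of those slabs $\{\rho_f\le u_*\}$ that contain a positive. Let $\mathcal R_f$ be the same union over the faces other than $f$. In (R2),
$$\mathbb E\,P_0(\mathcal R)\le2dmu_*^2=O(m^{-1/2}). \tag{7}$$
The rim depends only on the positives. We will show that it contains all noise trims, which lets us control them despite their adaptivity.

**Proposition B.1.** There are a constant $J$ and a random variable $W=O_{\mathbb P}(d/m)$ such that, whp, the following hold for every regular node $A$ with skeleton $S$.

1. In (R1), the path to $A$ contains no trim. In (R2), each trim on it removes at most $J$ positives, and together they remove at most $J/\eta+W$. Each noise trim removes a subset of a slab $\{\rho_f\le u_*\}$.
2. We have $b(S\setminus A)=o(1)$ and $P_0(S\setminus A)=o(1)$. Under any cut of $A$, each child satisfies $a\le\Lambda b^{2/3}+o(1)$.
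3. Every cut of $A$ with gain at least $\tau$ is wide or is a trim.
4. In (R2), if the path to $A$ consists only of noise trims, then no cut of $A$ on a signal feature is a trim.

### B.2 Counting Spurious Peaks

Put
$$\theta=\eta/8,\qquad \ell(j)=\frac{2nj^2}{\tau m^2},\qquad w_j=\frac{2\ell(j)}{\theta n}.$$
Call an integer $j$ *admissible* if $\max\{1,\tau\pi m\}\le j\le\delta m$. Since $\pi\ge m/(2n)$, every admissible $j$ satisfies $\ell(j)\ge j$. By (3), a trim removes an admissible number $j$ of positives and at most $\ell(j)$ negatives. Note that $\ell$ is superadditive.

Let $F$ be a region determined by the positives. A set $D$ is a *$j$-peak for $F$* if $D$ contains at least $j$ positives and $D\cap F$ contains at most $\ell(j)$ negatives.

**Lemma B.2.** Consider a deterministic family of sets. Let $\mathcal E$ be an event determined by the positives, on which $P_0(D\cap F)\ge\theta P_0(D)$ for all members of the family and all brackets used below. There is a constant $C_0$ such that, for small enough $\delta$ and every admissible $j$, the probability that $\mathcal E$ holds and the family contains a $j$-peak is at most:

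(a) $[C_0(j/m)^\beta]^j$ for a nested family of half-spaces, where $\beta=1$ for a noise feature and $\beta=1/3$ for a signal feature;

(b) $\mathcal N(j/m)^{j/4}$ for a family covered by $\mathcal N$ brackets $D^-\subset D\subset D^+$ with $P_0(D^+\setminus D^-)\le w_1$.

Moreover, for fixed $j_0$, the sum of $j[C_0(j/m)^\beta]^j$ over admissible $j\ge j_0$ is $O(m^{-\beta j_0})$.

*Proof.* Suppose that $P_0(D^-)\ge rw_j$ and $P_0(D^+)\le(r+2)w_j$ for an integer $r\ge0$. By (1), the probability that $D^+$ contains at least $j$ positives is at most $[C(r+2)(j/m)^{1/3}]^j$. For a noise slab, $P_1(D^+)=P_0(D^+)$, and the exponent $1/3$ becomes $1$.

Conditionally on the positives and on $\mathcal E$, the number of negatives in $D^-\cap F$ is binomial with mean at least $2r\ell(j)$. It is at most $\ell(j)$ with probability at most $e^{-r\ell(j)/4}\le e^{-rj/4}$. The probability of a $j$-peak between $D^-$ and $D^+$ is therefore at most
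$$[C(r+2)e^{-r/4}(j/m)^\beta]^j .$$
The sum of these bounds over $r$ is at most $[C_0(j/m)^\beta]^j$, where $C_0\ge1$ does not depend on $\delta$.

For (a), group the members by $r=\lfloor P_0(D)/w_j\rfloor$, and take the intersection and the union of each group as $D^-$ and $D^+$. For (b), use $r=\lfloor P_0(D^-)/w_j\rfloor$, and choose $\delta$ with $C_0\delta^{1/12}\le1$. This choice also gives $C_0(j/m)^\beta\le e^{-1/4}$. Applying that bound to all but $j_0$ of the $j$ factors proves the last assertion. ∎

Under any law on $\mathbb R$, half-lines are covered by $O(1/w)$ brackets of mass at most $w$. Hence in (b) we may take $\mathcal N\le dm^C$ for $\mathcal C$, and $\mathcal N\le m^C$ for differences of two signal boxes.

### B.3 Proof of Proposition B.1

**Item 1 in (R1).** The first trim on a path would remove a member of $\mathcal C$ that is a $j$-peak, with $F$ the whole space. The function $j\log(m/j)$ increases on $[0,m/e]$. By Lemma B.2(b), such a peak exists with probability at most
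$$dm^{C+1}\exp\big(-\pi m\log(1/\pi)/C\big).$$
This tends to zero by (R1), because $\log m=\log(\pi m)+\log(1/\pi)$.

**Item 1 in (R2): the events.** Here $n\ge m/(2\pi)\ge m^2/C$. By (7), the event $\mathcal E=\{P_0(\mathcal R)\le1/4\}$ holds whp. Using inner brackets, fix a finite family $\mathcal G$ of sets of $Q_0$-mass at least $\eta/4$, such that every signal box of mass at least $\eta/2$ contains a member of $\mathcal G$.

For $\Gamma\in\mathcal G$, let $F_{f,\Gamma}=\{Z\in\Gamma\}\setminus\mathcal R_f$. On $\mathcal E$, we have $P_0(\{\rho_f\le u\}\cap F_{f,\Gamma})\ge\theta u$ for all $u\in[0,1]$. Let $j_f$ be the largest admissible $j$ such that some slab $\{\rho_f\le u\}$ is a $j$-peak for some $F_{f,\Gamma}$, or zero if there is none. Put $W=\sum_fj_f$.

Lemma B.2(a) gives $\mathbb E[W\mathbf 1_{\mathcal E}]=O(d/m)$. In addition, the following hold whp.

- **(E1)** Every $j_f$ is at most 2. On $\mathcal E$, the failure probability is $O(d/m^3)$.
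- **(E2)** Every set $\{\rho_f\le u_*\}\cap F_{f,\Gamma}$ contains more than $\ell(2)$ negatives. Indeed, the conditional mean is at least $\theta nu_*\ge m^{1/4}/C$, and $\ell(2)=o(nu_*)$.
- **(E3)** For a large enough constant $J\ge2$, no difference of two signal boxes is a $j$-peak for $\mathcal R^c$ with an admissible $j>J$. This follows from Lemma B.2(b).

**Noise trims.** We argue by induction along the path. Suppose that all earlier noise trims have width at most $u_*$ and have removed at most two positives at each face. Each of them removed a positive, so their slabs lie in the rim.

Consider a new trim of width $u$ at face $f$. Let $j$ be the total number of positives removed at $f$, including this trim. Then $j\le2+\delta m/2$, so $j$ is admissible. All these positives lie in $\{\rho_f\le u\}$.

By (5), the signal box of the current node has $Q_0$-mass at least $\eta/2$, so it contains some $\Gamma\in\mathcal G$. A negative in $\{\rho_f\le u\}\cap F_{f,\Gamma}$ satisfies every signal constraint on the path and every constraint at another face. It must therefore have been removed by a trim at $f$. There are at most $\ell(j)$ such negatives.

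Thus the slab is a $j$-peak, and $j\le j_f\le2$. Event (E2) then gives $u<u_*$, which closes the induction. In total, noise trims remove at most $W$ positives.

**Signal trims.** The wide cuts divide the path into at most $1/\eta$ stretches. Within a stretch, suppose that the signal trims made so far have shrunk the signal box from $B$ to $B'$ and have removed $j$ positives. Every negative in $(B\setminus B')\setminus\mathcal R$ was removed by one of these trims. Hence $B\setminus B'$ is a $j$-peak for $\mathcal R^c$. By induction $j\le J+\delta m/2$, so $j$ is admissible, and (E3) gives $j\le J$. This proves item 1.

**Item 4.** Such a trim would make a signal half-space a $j$-peak for $\mathcal R^c$. These half-spaces form $2s$ nested families. By Lemma B.2(a), the probability on $\mathcal E$ is $O(m^{-1/3})$.

**Item 2.** The set $S\setminus A$ is covered by the removed children. Each has $a\le J/m$ and $b\le2a^2/\tau$, so $b(S\setminus A)\le2J/(\tau m)$.

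Let $B$ be the signal box of $A$. Then $P_0(S\setminus B)=o(1)$ by (5). The set $B\setminus A$ is empty in (R1) and lies in the rim in (R2). Hence $P_0(S\setminus A)=o(1)$. For any half-space $H$, (1) and (5) give
$$a(A\cap H)\le a(S\cap H)\le\Lambda\,b(S\cap H)^{2/3}+o(1)=\Lambda\,b(A\cap H)^{2/3}+o(1).$$

**Item 3.** Consider a cut with $\Delta\ge\tau$, $b_1\le b_2$ and $b_1<2\eta$. By (2),
$$\Delta\le\max\{\Phi_1,\ (\nu_1/\nu)\Phi_2\}.$$
Since $b_2\ge\eta/2$, item 2 gives $a_2\le2\Lambda b_2^{2/3}$, and so $\Phi_2\le8\Lambda^2(2\nu)^{1/3}$. It also gives $\nu_1\le2\Lambda(2\eta)^{2/3}$. By (6),
$$(\nu_1/\nu)\Phi_2\le8\Lambda^2(2\nu_1)^{1/3}<\tau .$$
Therefore $\Phi_1\ge\tau$. If $a_1\le2\Lambda b_1^{2/3}$, we would have $\Phi_1\le8\Lambda^2(2\eta)^{1/3}<\tau$. So $\Lambda b_1^{2/3}<a_1/2$, and item 2 gives $a_1=o(1)$. The cut is a trim. ∎

## C Proof of Theorem 5.1(ii)

By passing to subsequences, we may assume that the ratio in (R1) either tends to infinity or is bounded. In the bounded case, $m/N\to\infty$ gives $d=o(m^2)$ and $d/m=o(k)$. Since $\log d\le2\log(\pi m)+2\log(1/\pi)$, we then have $\pi m\le C(1+\log_+(\pi m))$. Hence $\pi m=O(1)$ and (R2) holds. Proposition B.1 therefore applies in both cases.

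**Regular nodes cover almost all the mass.** By item 1, whp every regular node has depth below $k$, and the trims on its path remove $o(m)$ positives. Together with item 2 and (5), this gives, for every half-space $H$,
$$a(A\cap H)=P_1(S\cap H)+o(1),\qquad b(A\cap H)=P_0(S\cap H)+o(1). \tag{8}$$
By (2), wide cuts on noise features have gain $o(1)$. Item 3 shows that every cut of a regular node in $T_{k,\tau}$ is a trim or a wide signal cut.

Contracting the trims gives a tree of signal boxes with at most $1/\eta$ leaves. Let $\mathcal P$ be its final partition, and let $\mathcal P_t$ be the partition obtained by truncating it at depth $t$. By item 2 and (1), the regular leaves have total mass $1-o(1)$ under both classes.

**The partition approximates $h$.** Fix $\varepsilon'>0$, and take the corresponding $\gamma$ from Assumption 3.2. Put $K=\lceil2\Lambda^2/\gamma^2\rceil+1$ and let $\tau\le\gamma^22^{-K-1}$. Define
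$$\Psi(\mathcal P_t)=\sum_{B\in\mathcal P_t}\Phi(Q_1(B),Q_0(B)).$$
By (3) and the Cauchy–Schwarz inequality, $0\le\Psi\le2\int L^2dQ_0\le2\Lambda^2$.

For a signal half-space $H$,
$$\int_{S\cap H}(h-h_S)\,dQ=\frac{Q_1(S\cap H)Q_0(S)-Q_1(S)Q_0(S\cap H)}{4Q(S)} .$$
By (3) and (8), the best gain at a regular node is therefore at least $2\kappa(S)^2/Q(S)-o(1)$. At a regular leaf, this gain is below $\tau$. At a wide cut, it equals the corresponding increase of $\Psi$ up to $o(1)$. Another use of Cauchy–Schwarz gives
$$\Psi(\mathcal P_{t+1})-\Psi(\mathcal P_t)\ge2\Big(\sum_{B\in\mathcal P_t}\kappa(B)\Big)^2-2^t\tau-o(1).$$

If $V(\mathcal P)\ge\varepsilon'$, then $V(\mathcal P_t)\ge\varepsilon'$ for every $t$. Each of the first $K$ increments is then at least $\gamma^2$, which contradicts $\Psi\le2\Lambda^2$. Hence $V(\mathcal P)<\varepsilon'$ whp.

**Conclusion.** The leaf score is a strictly increasing function of $\hat h=a/(a+b)$. By (8), $\hat h=h_S+o(1)$ on regular leaves. Thus $\mathbb E_0|\hat h-h|\le2\sqrt{\varepsilon'}+o(1)$. Apply Lemma A.1, choosing first $M$ large and then $\varepsilon'$ small. ∎

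## D Proof of Theorem 5.1(i)

Let $A$ be the last trunk node of depth at most $k$. Every pruning under consideration has a leaf that contains $A$. It suffices to prove that $P_0(A)\to1$ in probability. Indeed, (1) then gives $P_1(A)\to1$, so any test that is constant on $A$ has true and false positive rates that differ by $o(1)$.

The hypothesis $m/N\to0$ forces $d\to\infty$. Passing to subsequences leaves three cases.

**An argument shared by Cases 1 and 2.** Fix $K\ge16$. Suppose that whp Lemma A.2 applies at every node with $a>0$ and $b\ge1/2$. By induction, the whole trunk then loses $b$-mass at most $4/K$.

Suppose also that the trunk has at most $t$ cuts, where $t$ is deterministic and $t\log d\le4n/K+o(n)$. Intersections of $t$ half-spaces form a union of $(2d+2s)^t$ classes of VC dimension at most $t$. By (4), the expected uniform deviation of $b$ from $P_0$ over these sets is at most $C/\sqrt K+o(1)$, with $C$ independent of $K$. Since $K$ is arbitrary, $P_0(A)\to1$ in probability.

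**Case 1: $\log d/\log(1/\pi)\to\infty$.** Here $\pi m\log(1/\pi)=o(\log d)$. Put
$$j=\lceil2K(\pi m+p\log d)\rceil,\qquad j'=\min\{j,m\}.$$
Since $p\log(1/\pi)\le p\log(1/p)\to0$, we have $j\log(1/\pi)=o(\log d)$.

For a nonempty set $E$ of at most $j'$ positives, let $u_E=\pi|E|/(2Km)$. Call feature $i$ *suitable for $E$* if $E\subset\{U_i\le u_E\}$ and $b(\{U_i\le u_E\})\le2u_E$. By independence and Markov's inequality, this has probability at least $u_E^{|E|}/2$. Since $j'\ge\pi m$,
$$|E|\log(1/u_E)\le j'\log(2K/\pi^2)=o(\log d).$$
The probability is thus eventually at least $d^{-1/2}$. There are at most $(e/\pi)^{j'}=d^{o(1)}$ such sets $E$, and the features are independent. Whp every $E$ therefore has a suitable feature.

At a node with at most $j$ positives, take $E$ to be all of them. Lemma A.2(b) applies, and the number of positives on the trunk is at least halved. At a node with more than $j$ positives, take any $j$ of them. This gives a child with $\Phi_0\ge j/(2\pi m)\ge K$. Lemma A.2(a) applies, and at least $j/4$ positives leave the trunk.

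The trunk thus has at most $t=4m/j+\log_2m+1$ cuts. Since $j\ge2Kp\log d$ and $\log d\log n=o(n)$, we have $t\log d\le4n/K+o(n)$. The shared argument applies.

In the two remaining cases, $\log d=O(\log(1/\pi))$, and so $\pi m\to0$.

**Case 2: $m^2/d\to0$.** For each positive observation $\xi$, take its smallest noise coordinate. Let $v_\xi$ be the fraction of negatives that lie below $\xi$ in that coordinate. Then $\mathbb Ev_\xi=1/(d+1)$. Whp we have $m\sum_\xi v_\xi\le1/(2K)$ and $\pi m\le1/(2K)$.

A node with $ma\ge1$ positives then contains one with $m^2v_\xi\le1/(2Ka)$. Cutting just beyond it gives a child with
$$\Phi_0\ge1/(\pi m+m^2v_\xi)\ge Ka .$$
Lemma A.2(a) applies, and each trunk cut removes a positive. We may take $t=m$, and $m\log d=O(np\log(1/p))=o(n)$. The shared argument applies.

**Case 3: $d=O(m^2)$.** Now (R2) holds, and $m/N\to0$ implies $k=o(d/m)$. Apply Proposition B.1 with $\tau=5\Lambda^2$. By item 2 and (3), a wide cut of a regular node has gain at most $4\Lambda^2+o(1)<\tau$. Every cut of such a node with gain at least $\tau$ is therefore a trim.

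Call a positive *exposed* if $m^2v_\xi\le1/(4\tau)$. The number of positives whose smallest noise coordinate is at most $1/(8\tau m^2)$ is binomial, with mean of order $d/m\to\infty$. Since $n/m^2\to\infty$, each of them is exposed with conditional probability $1-o(1)$. Whp there are thus more than $Jk$ exposed positives.

A node with $b\ge1/2$ that contains an exposed positive has a cut of gain at least $1/(\pi m+1/(4\tau))-4\ge\tau$. Each trim removes at most $J$ positives. By induction, the first $k$ trunk cuts are all trims, and item 2 gives $P_0(A)=1-o(1)$. ∎

**Proof of Corollary 5.2.** A diagonal argument gives uniform ROC convergence in (ii) when $\tau\to0$ slowly enough. In both cases the limiting ROC curve is continuous and strictly increasing until it reaches 1. Hence $\alpha(r)$ converges for every $r\in(0,1)$. By (1), the integrand of $\mathrm{PRAUC}/p$ is at most $2\Lambda^{3/2}r^{-1/2}$. Dominated convergence completes the proof. ∎

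## E Proof of Theorem 6.1

Regime (R2) holds. Fix $\bar x>0$, and apply Proposition B.1 with $\tau=1/(2\bar x)$.

### E.1 Preliminary Estimates

Uniformly over faces $f$ and over $u\le1/2$,
$$b(\{\rho_f\le u\})\quad\text{and}\quad b(\{\rho_f\le u\}\setminus\mathcal R_f)\quad\text{both equal}\quad(1+o(1))u+o(m^{-2}). \tag{9}$$
To see this, choose $\zeta\to0$ with $\zeta^3n/m^2\gg\log m$ and $\zeta\ge1/m$. Condition on the positives, and apply Chernoff bounds with relative error $\zeta$ at all positive multiples of $\zeta/m^2$. A union bound, (7) and monotonicity in $u$ give (9).

For a positive observation $\xi$, put $x_\xi=m^2\min_f\rho_f(\xi)$. Then $\mathbb P(x_\xi\ge x)=(1-2x/m^2)_+^d$. By the product structure of $P_1$ and (4), uniformly over half-spaces $H$ and over $x\le\bar x+1$,
$$a(\{x_\xi\ge x\}\cap H)=e^{-2cx}P_1(H)+o(1). \tag{10}$$

Call a positive *paired* if it shares some slab $\{\rho_f\le u_*\}$ with another positive. The expected number of paired positives is at most $2dm^2u_*^2$. Their number is therefore $o_{\mathbb P}(d/m)$, and in particular $o_{\mathbb P}(m)$.

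### E.2 Gains Along the Trunk

Let $A$ be a trunk node reached by noise trims only. Let $x(A)$ be the smallest $x_\xi$ among its unpaired positives, or $\infty$ if there is none. This quantity is nondecreasing along the trunk. Suppose that $x(A)\le\bar x$.

We have $b(A)=1-o(1)$. Hence a cut with $a_1,b_1=o(1)$ has gain $\Phi_1+o(1)$. Cut just beyond the positive that attains $x(A)$, at its nearest face. By (9), the best gain at $A$ is at least
$$\frac1{x(A)+o(1)}-o(1)>\tau. \tag{11}$$

Conversely, consider a noise trim at face $f$ that removes an unpaired positive $\xi$. By item 1 of Proposition B.1, it removes no other positive and is the first trim at $f$. It therefore removes every negative in $\{\rho_f\le x_\xi/m^2\}\setminus\mathcal R_f$. By (9),
$$1/\Phi_1\ge(1-o(1))x_\xi-o(1). \tag{12}$$
Comparing with (11), a chosen trim can remove an unpaired $\xi$ only if $x_\xi\le x(A)+o(1)$.

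The same holds at every ancestor of $A$. By (10), the positives in $A$ thus differ from $\{x_\xi\ge x(A)\}$ by $o(m)$ observations. Consequently,
$$a(A\cap H)=e^{-2cx(A)}P_1(H)+o(1),\qquad b(A\cap H)=P_0(H)+o(1).$$
Since $\pi\to0$, (2) gives
$$\Delta=e^{-4cx(A)}\chi(H)+o(1), \tag{13}$$
uniformly over wide cuts, and also for each fixed signal half-space with $0<P_0(H)<1$.

In particular, the best gain is at least $Ge^{-4cx(A)}-o(1)$, and wide noise cuts have gain $o(1)$. By items 3 and 4, the chosen cut is either a noise trim or a wide signal cut.

### E.3 The Case $c>G/(4e)$

Here $\sup_xGxe^{-4cx}=G/(4ec)<1$. By (11) and (13), no wide cut is chosen while $x(A)\le\bar x$. The trunk therefore reaches a node with $x(A)>\bar x$. At that node, $b=1-o(1)$ and, by (10), $a\le2e^{-2c\bar x}$.

Since $c>0$, the $x_\xi$ have uniformly exponential tails. Whp $\sum_\xi x_\xi^2\le C_1m$, for a constant $C_1\ge1$ that does not depend on $\bar x$. Every node with $a>0$ then contains a positive with $x_\xi\le\sqrt{C_1/a}$. By (9), it has a cut with a child satisfying $\Phi_0\ge\sqrt a/(2\sqrt{C_1})$.

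For large $\bar x$, this is at least $16a$ at all the remaining trunk nodes. Lemma A.2(a) shows that the rest of the trunk loses $b$-mass at most $e^{-2c\bar x}$. Every trunk cut removes a positive, so there are at most $m$ cuts. Since $m\log d=o(n)$, (4) shows that the last trunk node has $P_0$-mass at least $1-e^{-2c\bar x}-o(1)$. As $\bar x$ is arbitrary, the first paragraph of Appendix D proves (i).

### E.4 The Case $c<G/(4e)$

The function $Gxe^{-4cx}$ is strictly increasing on $[0,1/(4c))$, and $x_c$ lies in this interval. Take $\varepsilon\in(0,x_c)$ so small that $\bar x=x_c+\varepsilon$ lies in it too.

If $x(A)\le x_c-\varepsilon$, then (11) and (13) show that the chosen cut is a noise trim. If $x_c+\varepsilon/2\le x(A)\le\bar x$, then (12) and (13) show that no trim removing an unpaired positive is chosen.

The number of positives with $x_\xi\in[x_c+2\varepsilon/3,\bar x]$ is of order $d/m\to\infty$, so whp one of them is unpaired. No trim in this initial sequence can remove it. When $x(A)<x_c+\varepsilon/2$, its removal would violate $x_\xi\le x(A)+o(1)$, and otherwise the previous paragraph excludes it.

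Thus $x(A)$ stays at most $\bar x$. The sequence of noise trims is finite, so it ends with a wide signal cut at a node with $x(A)\in[x_c-\varepsilon,x_c+\varepsilon]$. By (13) and optimality of that cut, $\chi(H^*)\to G$.

Each removed unpaired positive accounts for exactly one trim, and every other trim removes a paired positive. Up to $o_{\mathbb P}(d/m)$, the depth $t^*$ therefore lies between
$$\#\{\xi:x_\xi<x_c-\varepsilon\}\quad\text{and}\quad\#\{\xi:x_\xi\le x_c+2\varepsilon\}.$$
For fixed $x>0$, the count $\#\{\xi:x_\xi\le x\}$ is binomial, with mean equivalent to $m(1-e^{-2dx/m^2})\to\infty$. Letting $\varepsilon\to0$ proves (ii). ∎

## F Proof of Proposition 7.1

The entropy gain is $\tilde\Phi_1+\tilde\Phi_2-\tilde\Phi$, where
$$\tilde\Phi=a\log\frac a\nu+\frac{1-\pi}\pi\,b\log\frac b\nu .$$
Nonnegativity of relative entropy and the inequality $\log y\le y-1$ give
$$0\le\tilde\Phi\le a\log(a/\nu)+b\le\Phi+b .$$
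For each $\eta>0$, the functions $\tilde\Phi$, indexed by $\pi\le1/2$, are equicontinuous on $\{b\ge\eta\}$.

The gain is at least $a$ times the binary relative entropy between $a_1/a$ and $\nu_1/\nu$. By Pinsker's inequality, it is at least
$$2a\Big(\frac{a_1}a-\frac{\nu_1}\nu\Big)^2\ge\frac{(a_1b-ab_1)^2}{2(a+b)^3}. \tag{14}$$

**Small sets have small $\tilde\Phi$.** Put $\lambda=\log(dn)=o(m)$. Cover $\mathcal C$ by $e^{C\lambda}$ brackets of $P_0$-width at most $1/n$. By the binomial bounds and a union bound, whp every $D\in\mathcal C$ containing $j=ma\ge1$ positives has an upper bracket whose $P_0$-mass $q$ satisfies
$$q\le2b+C\lambda/n,\qquad (e\Lambda q^{2/3}/a)^j\ge e^{-C\lambda}.$$
Since $\nu\ge\max\{b/2,\ j/(2n)\}$, the first inequality gives $q\le C\nu(1+\lambda/j)$. Taking logarithms in the second yields
$$\tfrac23\,a\log(1/\nu)\le a\log(C/a)+C\lambda/m .$$
Estimate (5) holds because $\log d=o(m)$, so $a\le\Lambda b^{2/3}+o(1)$. It follows that, uniformly on $\mathcal C$,
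$$\tilde\Phi\le\omega(b)+o(1),$$
where $\omega$ is a fixed nondecreasing function with $\omega(0+)=0$.

**Every accepted cut is wide.** Choose $\eta_1>0$ with $\omega(\eta_1)<\tau/3$. A signal box with $b\le\eta_1$ has no cut of gain at least $\tau$. In a signal box with $b>\eta_1$, a cut with $b_1<2\eta$ has gain at most $\omega(2\eta)+|\tilde\Phi_2-\tilde\Phi|+o(1)$. By equicontinuity, this is below $\tau$ for small enough $\eta$.

By (5), wide noise cuts of a signal box have gain $o(1)$. By induction, whp all cuts of the stopped tree are wide signal cuts, and its depth is at most $1/(2\eta)<k$.

The last two steps of Appendix C now apply with $\tilde\Phi$ in place of $\Phi$. Inequality (14) replaces the lower bound in (3), and the potential is bounded by $2\Lambda^2+1$. Only the constants in the choice of $K$ and $\tau$ change. ∎
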